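\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Compression Ratio of PCA in High-Dimensional Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
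The compression ratio of two data points is their distance before principal component analysis (PCA) divided by their distance after it. Mukherjee, Deorkar and Zhang gave one-sided bounds on this ratio for $n=\Omega(d)$ points drawn from $k$ communities in $\R^d$, and asked for tighter ones.

We determine the ratio to first order. We show that all post-PCA distances are reproduced simultaneously by an explicit mixture of \emph{independent} points in $\R^{k-1}$. The noise may be non-Gaussian and heteroskedastic, $k$ may grow, $d/n$ may be arbitrarily large, and the signal may be far below the operator norm of the noise. This gives the smallest intra-community ratio and the largest inter-community ratio with their leading constants. For $k=o(\log n)$, they are determined by the diameters of, and the distances between, explicit convex bodies that depend on the whole noise law.

As an application, we show that linking points in decreasing order of compression ratio reaches the sharp threshold for exact recovery of a spherical Gaussian mixture, for every well-conditioned simplex with a fixed number of centers.
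\end{abstract}

\section{Introduction}

PCA is often the first thing done to noisy high-dimensional data. The methods run afterwards, such as clustering and nearest-neighbor graphs, see the data mainly through pairwise distances. One would therefore like to know what PCA does to each of these distances.

Mukherjee, Deorkar and Zhang \cite{MDZ} measure this by the \emph{compression ratio}
\[
\Delta(i,i')=\frac{\|x_i-x_{i'}\|}{\|\Pi(x_i-x_{i'})\|},
\]
where $\Pi$ projects onto the first $k-1$ principal components. In their model each point is one of $k$ centers plus noise. The noise coordinates are independent, bounded by $\alpha$, and of variance at most $\sigma^2$. The centers are \emph{$\gamma$-spatially unique} if each is at distance at least $\gamma$ from the span of the others. For such centers and $n=\Omega(d)$, their main theorem bounds intra-community ratios from below and inter-community ratios from above, with an error in the post-PCA distances of order
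\begin{equation}\label{eq:old}
\sigma\sqrt k+\alpha\sqrt{\log n}+\sigma^2k\sqrt d/\gamma .
\end{equation}
For fixed $k$, these bounds separate the two kinds of pairs only if $\gamma\gtrsim\sigma d^{1/4}$. That paper leaves two questions: to tighten the bounds, and to use the ratio for clustering.

\subsection{Contributions}

\paragraph{An equivalent low-dimensional model.}
Let $\theta$ be the least nonzero eigenvalue of the between-community scatter matrix. Suppose that $\theta\gg\sigma^2(n+\sqrt{nd})$ and that the total noise variances of the communities differ by $o(\theta)$. We prove that the post-PCA data then look like a sample of independent points. Each is obtained by projecting a data point onto the \emph{true} span of the centers, stretching it by an explicit matrix, and adding an explicit Gaussian vector. No condition number or incoherence assumption is placed on the centers.

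\paragraph{Exact compression ratios.}
From this model we compute the two quantities bounded in \cite{MDZ}. For example, with spherical Gaussian noise and $k=o(\log n)$, the smallest intra-community ratio is
\[
\frac{1+o(1)}{2\,(1+\sigma^2d/\theta)}\sqrt{\frac d{\log n}} .
\]
For $k=2$, $n=d$ and $\gamma=\sigma d^{1/4}$ this is about $\frac12\sqrt{d/\log d}$, whereas \eqref{eq:old} guarantees order $d^{1/4}$. For orthogonal centers of equal norm we find, with its constant, the separation at which any prescribed gap between the two kinds of ratios appears.

\paragraph{Finite-sample bounds.}
We also remove the last term of \eqref{eq:old} and give bounds for every $d/n$. For fixed $k$ and equal total variances, a gap already appears at $\gamma\asymp\sigma\sqrt{\log n}+\sigma(d\log n/n)^{1/4}$, and this order is optimal.

\paragraph{Clustering method.}
Single linkage on compression ratios recovers a spherical Gaussian mixture above a threshold that depends on the shape of the simplex of centers. We prove a matching lower bound for all algorithms.

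\paragraph{Organization of the paper.}
Section~\ref{sec:main} sets up the model and states the results. The proofs are in the appendix.

\subsection{Related Works}

Zhang and Zhou \cite{ZZ} and Tong, Wang and Wang \cite{TWW} control individual points after ordinary PCA when a signal singular value exceeds the norm of the noise. Here this means $\theta\gtrsim\sigma^2(n+d)$. Cai and Zhang \cite{CZ} showed that the right singular subspace remains accurate down to $\theta\gg\sigma^2(n+\sqrt{nd})$, in norms that average over the points.

Closest to our expansion is the work of Abbe, Fan and Wang \cite{AFW}, who linearize individual scores in this weaker regime. They delete the diagonal of the Gram matrix, which lets them handle larger differences in total variance than we do. Their hypotheses involve the condition number of the signal. Zhou and Chen \cite{ZC} avoid the condition number by a further change of algorithm. The compression ratio concerns unmodified PCA, for which the diagonal changes distances at leading order. The inflation of in-sample scores is known in spiked models \cite{LZW}. We are not aware of earlier formulas for the extreme post-PCA distances.

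\paragraph{PCA and exact clustering.}
Little, Xie and Sun \cite{LXS} separate intra- from inter-community post-PCA distances when the squared center distances are of order $\sigma^2(\sqrt d\log n+d/n)$, or $\sigma^2(n+\sqrt d)$ under further hypotheses. L\"offler, Zhang and Zhou \cite{LZZ} obtain the optimal error exponent of spectral clustering for spherical Gaussians with $d=O(n)$. The sharp threshold for exact recovery is due to Ndaoud \cite{Nda} for two symmetric components, where it is also reached by the method of \cite{AFW}. Chen and Yang \cite{CY} found the minimax cutoff for $k$ equal communities and reached it by semidefinite programming.

\paragraph{Techniques.}
We use the graph representation of invariant subspaces \cite{Ste}, Neumann series for eigenvectors \cite{EBW}, leave-one-out arguments \cite{AFW,ZZ}, and Marton's transportation inequality \cite{Mar}. That light-tailed samples in fixed dimension fill out deterministic sets is classical \cite{DMR}. We need a version in growing dimension and prove it by Cram\'er's exponential tilting.

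\section{Random vector model and exact compression of PCA}\label{sec:main}

\begin{definition}[Random vector mixture model]
The set $[n]$ is divided into $k\ge2$ communities $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$, with affinely independent centers $c_1,\dots,c_k\in\R^d$. For $i\in V_j$ we observe $x_i=c_j+e_i$. The $e_i$ are independent, and $e_i$ has a centered law $\mathcal D^{(j)}$ with covariance $\Sigma_j$.

Fix a constant $b\in(0,1]$. An instance is \emph{regular} if the following hold.
\begin{enumerate}
\item The noise coordinates are independent and have variance at most $\sigma^2$. Either all are bounded by $\sigma/b$, or all are Gaussian.
\item For every $j$, $\tr\Sigma_j\ge b\sigma^2d$ and $bn/k\le n_j\le n/(bk)$.
\end{enumerate}
\end{definition}

The law of a noise entry may depend on both its coordinate and its community. Spatially unique centers are affinely independent. The projection $\Pi$ is computed from the centered data, and $\Delta(i,i')=\infty$ if its denominator vanishes. Throughout, $i\in V_j$, $i'\in V_{j'}$ and $i\ne i'$. Constants $C,c>0$ depend only on $b$ unless stated otherwise.

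Translation does not affect $\Delta$, so we assume $\sum_jn_jc_j=0$. We use the following parameters.
\begin{enumerate}
\item Write $\sum_jn_jc_jc_j^T=U\Theta U^T$, where $U\in\R^{d\times(k-1)}$ has orthonormal columns and $\Theta$ is diagonal. Let $\theta>0$ be the least eigenvalue of $\Theta$.
\item Put $\tau_j=\tr\Sigma_j$, $\tau=\max_j\tau_j$ and $h=\tau-\min_j\tau_j$.
\item The \emph{stretch matrix}, its norm, and the scale of the post-PCA noise are
\[
K=I+\tau\Theta^{-1},\qquad \kappa=1+\tau/\theta,\qquad \omega=\kappa\sigma\sqrt{k+\log n}.
\]
\item The stretched centers are $p_j=K^{1/2}U^Tc_j$. Put
\[
\pre_{jj'}=\sqrt{\|c_j-c_{j'}\|^2+\tau_j+\tau_{j'}},\qquad \post_{jj'}=\|p_j-p_{j'}\|.
\]
\end{enumerate}

\begin{definition}[Equivalent model]\label{def:eq}
The equivalent model consists of independent points $y_1,\dots,y_n\in\R^{k-1}$. The point $y_i$ is distributed as $K^{1/2}U^T(c_j+e)+g$, where $e\sim\mathcal D^{(j)}$ and $g\sim N(0,\Gamma_j)$ are independent and
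\[
\Gamma_j=\sum_{m=1}^kn_m\tr(\Sigma_j\Sigma_m)\,\Theta^{-1}p_mp_m^T\Theta^{-1}.
\]
The \emph{width} and the \emph{body} of community $j$ are
\[
\mathsf w_j=\E\max_{i,i'\in V_j}\|y_i-y_{i'}\|,\qquad
\cC_j=\bigl\{y:\ \langle t,y\rangle\le\log n+\log\E e^{\langle t,y_i\rangle}\ \text{ for all }t\in\R^{k-1}\bigr\}.
\]
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Consider regular instances with $n\to\infty$ and
\begin{equation}\label{eq:regime}
k=o(n),\qquad \log n=o(d),\qquad h+\sigma^2(n+\sqrt{nd})=o(\theta).
\end{equation}
The data can be coupled with the equivalent model so that, with probability $1-o(1)$, the following hold uniformly over all points and communities.
\begin{enumerate}
\item For every pair,
\[
\Delta(i,i')=\frac{(1+o(1))\,\pre_{jj'}}{\|y_i-y_{i'}\|+o(\omega)}.
\]
\item The smallest intra-community ratio is
\[
\min_{i,i'\in V_j}\Delta(i,i')=\frac{\sqrt{2\tau_j}}{\mathsf w_j+o(\omega)}.
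\]
If $k=o(\log n)$, then $\mathsf w_j$ may be replaced by $\diam\cC_j$. If $\log n=o(k)$, it may be replaced by $\sqrt{2\tr\Cov(y_i)}$, and the formula then holds for every pair in $V_j$.
\item For $j\ne j'$, the largest inter-community ratio is
\[
\max_{i\in V_j,\ i'\in V_{j'}}\Delta(i,i')=\frac{(1+o(1))\,\pre_{jj'}}{\dist(\cC_j,\cC_{j'})+o(\omega)}.
\]
\end{enumerate}
\end{theorem}

To interpret the theorem, suppose that $\Sigma_j=\sigma^2I$ for all $j$. Since $\sum_mn_mp_mp_m^T=K\Theta$, we get $\Gamma_j=\sigma^2K(K-I)$ and $\Cov(y_i)=\sigma^2K^2$. For instance, if $\log n=o(k)$ and $\|\Theta\|=O(\theta)$, every intra-community ratio is $(1+o(1))\sqrt{d/\tr K^2}$.

Call a sequence of regular instances \emph{round} if $\Sigma_j=\sigma^2I$ for all $j$, and either the noise is Gaussian or the largest row norm of $U$ is $o(\sqrt{\kappa/\log n})$. The last condition is automatic when $\kappa\gg\log n$. Write $i\sim i'$ for points of the same community, and put
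\[
\SNR=\min_{j\ne j'}\frac{\|K^{-1/2}U^T(c_j-c_{j'})\|^2}{\sigma^2},\qquad
\mathsf{gap}=\frac{\min_{i\sim i'}\Delta(i,i')}{\max_{i\not\sim i'}\Delta(i,i')}.
\]

\begin{corollary}\label{cor:round}
Consider round instances with $k=o(\log n)$ and $\log n=o(d)$.
\begin{enumerate}
\item Under \eqref{eq:regime}, $\cC_j$ is within Hausdorff distance $o(\omega)$ of the ellipsoid $\{p_j+Kv:\|v\|\le\sigma\sqrt{2\log n}\}$. With probability $1-o(1)$,
\[
\min_{i\sim i'}\Delta(i,i')=\frac{1+o(1)}{2\kappa}\sqrt{\frac d{\log n}}.
\]
\item Suppose that the communities have equal sizes and that the centers, before translation, are orthogonal with norm $\gamma$. Then $\SNR=2\gamma^4/(\sigma^2\gamma^2+k\sigma^4d/n)$. If $\SNR/(8\log n)\to s\in(0,\infty)$, then $\mathsf{gap}\to(\sqrt s-1)_+$ in probability.
\end{enumerate}
\end{corollary}

In part 2, the two kinds of ratios separate at $\SNR=32\log n$. The factor $4$ considered in \cite{MDZ} is reached at $\SNR=200\log n$, that is, at
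\[
\gamma^2=50\sigma^2\Bigl(1+\sqrt{1+\tfrac{kd}{25\,n\log n}}\Bigr)\log n .
\]

In general the answer is not determined by the noise covariance. Take two centers that differ in one coordinate, and noise entries $\pm\sigma$. Then $y_i-p_j$ is an $N(0,\sigma^2\kappa(\kappa-1))$ variable plus a term of size $\sigma\sqrt\kappa=o(\omega)$. For $\kappa$ bounded away from $1$, the factor $\kappa$ in part 1 becomes $\sqrt{\kappa(\kappa-1)}$.

\paragraph{Range of parameters.}
The next statement is the finite-sample counterpart of Theorem~\ref{thm:main}.

\begin{theorem}[Relative compression at every aspect ratio]\label{thm:finite}
Consider a regular instance with $d\ge C\log n$ and $\theta\ge C(h+\sigma^2(n+\sqrt{nd}))$. With probability $1-O(1/n)$, all pairs satisfy
\[
\Delta(i,i')\ge\frac{c\sqrt d}{\kappa\sqrt{k+\log n}}\quad(i\sim i'),\qquad
\Delta(i,i')\le\frac{2\,\pre_{jj'}}{(\post_{jj'}-C\omega)_+}\quad(i\not\sim i').
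\]
Put $\mu=1+(\log n)/k$. If $d\ge C'(k+\log n)$ and $\theta\ge C'(h+\sigma^2(\mu n+\sqrt{\mu nd}))$ for a large constant $C'$, these bounds give $\mathsf{gap}\ge4$. Finally, $\gamma$-spatially unique centers have $\theta\ge b\gamma^2n/k^2$.
\end{theorem}

For fixed $k$ and $h=0$, it therefore suffices that $\gamma\gtrsim\sigma\sqrt{\log n}+\sigma(d\log n/n)^{1/4}$. By Corollary~\ref{cor:round} this order cannot be lowered. Remark~\ref{rem:sparse} covers noise with $\alpha\gg\sigma$.

\subsection{Clustering with compression ratio}

\emph{Compression linkage} is the following algorithm. Start with the empty graph on $[n]$. Add the edges $\{i,i'\}$ in decreasing order of $\Delta(i,i')$ until $k$ connected components remain, and return these components.

\begin{theorem}[Exact recovery]\label{thm:cluster}
Fix $k$ and $\beta\in(0,1)$, and consider round instances with $\log n=o(d)$.
\begin{enumerate}
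\item If $\|\Theta\|=O(\theta)$ and $\SNR\ge(8+\beta)\log n$, compression linkage returns the communities with probability $1-o(1)$.
\item Suppose that the noise is Gaussian and $\SNR\le(8-\beta)\log n$. Draw the labels uniformly subject to the sizes $n_j$. Replace each $c_j$ by $d^{-1/2}GU^Tc_j$, where $G\in\R^{d\times(k-1)}$ is an unobserved standard Gaussian matrix. Then every algorithm recovers the communities with probability $o(1)$.
\end{enumerate}
\end{theorem}

Since $G^TG/d\to I$, the replacement in part 2 hides the orientation of the centers and preserves their distances up to a factor $1+o(1)$.

For equal sizes and $\delta=\min_{j\ne j'}\|c_j-c_{j'}\|$, Cauchy--Schwarz and \eqref{eq:post} below give
\[
\SNR\ge\frac{\delta^4}{\sigma^2\delta^2+2k\sigma^4d/n}.
\]
The cutoff of \cite{CY} is the value of $\delta$ at which the right side equals $8\log n$. The inequality can be strict. For a right isosceles triangle and $d\gg n\log n$, we have $\SNR=(1+o(1))2n\delta^4/(9\sigma^4d)$. Our threshold is then $\delta^4=36\sigma^4d\log n/n$, while that cutoff has $48$ in place of $36$.

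\paragraph{Limitations.}
We use exactly $k-1$ components and affinely independent centers. The exact formulas require regular instances and have an additive error $o(\omega)$, so they do not resolve distances much smaller than $\omega$. For $k\asymp\log n$ we give no closed form for $\mathsf w_j$.

\appendix

\section{Organization of the appendix}

Section~\ref{sec:generic} proves a first-order expansion of the post-PCA distances for general noise. Section~\ref{sec:regular} specializes it and proves Theorem~\ref{thm:finite}. Section~\ref{sec:equiv} constructs the equivalent model and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:round}. Section~\ref{sec:cluster} proves Theorem~\ref{thm:cluster}. From now on, $L=\log n$.

\section{Primary expansion and proof}\label{sec:generic}

In this section the instance need not be regular, the coordinates of $e_i$ may be dependent, and all constants are absolute.

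\subsection{Preliminaries}

We write $F_i$ for the $i$-th row of a matrix $F$, $\|F\|$ for its operator norm, and $\|F\|_{2,\infty}=\max_i\|F_i\|$. The standard basis of $\R^n$ is $\mathbf u_1,\dots,\mathbf u_n$.

Let $X=M+E$ be the $d\times n$ data matrix, where $M=\E X$. Let $H=I-\one\one^T/n$ and $Y=XH$. Write $M=U\Theta^{1/2}R^T$ and $\Theta_+=\Theta+\tau I=K\Theta$.

Let $\mathcal B\subset\R^n$ consist of the vectors that are constant on each community. By affine independence, the columns of $R$ are an orthonormal basis of $\mathcal B\cap\one^\perp$. Hence $\|R_i\|\le n_j^{-1/2}$, and $\|R_i-R_{i'}\|^2=1/n_j+1/n_{j'}$ for $j\ne j'$. Since $p_j^T=R_i\Theta_+^{1/2}$, for $j\ne j'$ we have
\begin{equation}\label{eq:post}
\post_{jj'}^2=\|c_j-c_{j'}\|^2+\tau\Bigl(\frac1{n_j}+\frac1{n_{j'}}\Bigr)\ge\kappa\theta\Bigl(\frac1{n_j}+\frac1{n_{j'}}\Bigr).
\end{equation}
The projection $Q=H-RR^T$ onto $\mathcal B^\perp$ subtracts community averages. Thus $MQ=0$ and $\|QF\|_{2,\infty}\le2\|F\|_{2,\infty}$.

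Let $D=\E[E^TE]$, which is diagonal with $D_{ii}=\tau_j$. Put $N=E^TE-D$ and $T=E^TE-\tau I$. Finally, let
\[
\hat U=XR\,\Theta_+^{-1/2},\qquad \xi_i=\hat U^T(e_i-\bar e_j),
\]
where $\bar e_j$ is the average noise in $V_j$. The matrix with rows $\xi_i^T$ is $\Xi=QE^T\hat U$.

\begin{theorem}[First-order expansion]\label{thm:generic}
Let $\nu>0$, and let $\mathcal G$ be the event that $\|N\|\le\nu$ and $\|U^TE\|^2\le\nu$. With $q=2L$, put
\[
\rho=\max_i\sup_{\dim\mathcal F\le3k}\bigl(\E\|P_{\mathcal F}e_i\|^q\bigr)^{1/q},\qquad
\bar\rho=\rho+\frac{\nu}{\sqrt{(\theta+\tau)\min_jn_j}},\qquad
\epsilon=\sqrt{\frac{\nu+h}\theta},
\]
where $P_{\mathcal F}$ projects onto the deterministic subspace $\mathcal F$. Suppose that $\epsilon$ is below a small absolute constant. With probability at least $\Pr(\mathcal G)-1/n$, there are points $\tilde y_i\in\R^{k-1}$ such that, for all $i,i'$,
\[
\|\Pi(x_i-x_{i'})\|=(1\pm C\epsilon)\|\tilde y_i-\tilde y_{i'}\|,\qquad
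\|\tilde y_i-p_j-K\xi_i\|\le C\epsilon\kappa\bar\rho,\qquad \|\xi_i\|\le C\bar\rho .
\]
\end{theorem}

\subsection{Post PCA distances}

\paragraph{High-level idea.}
When $\theta\ll\tau$, the range of $\Pi$ can be far from the span of the centers. The leading \emph{right} singular space of $Y$ is nevertheless close to $\col R$. We describe it by a basis $R+Z$ that we do not orthonormalize, which keeps the condition number out of the estimates. We then show that row $i$ of $Z$ depends on $e_i$ mainly through projections onto low-dimensional spaces that are independent of $e_i$.

We work on $\mathcal G$, where
\[
\|T\|\le\epsilon^2\theta,\qquad \|U^TE\|\le\epsilon\sqrt\theta,\qquad \|E\|^2\le\tau+\epsilon^2\theta\le\theta+\tau.
\]

\begin{lemma}\label{lem:graph}
The span $\mathcal S$ of the top $k-1$ eigenvectors of $Y^TY$ is the column space of a matrix $S=R+Z$ with $QZ=Z$ and $\|Z\|\le4\epsilon$. For every $f\in\R^n$,
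\[
\|\Pi Yf\|=(1\pm C\epsilon)\|\Theta_+^{1/2}S^Tf\|.
\]
\end{lemma}

\begin{proof}
For $v\perp\one$ we have $Yv=Mv+Ev$, and so
\begin{equation}\label{eq:quad}
\bigl|\|Yv\|^2-\|Mv\|^2-\tau\|v\|^2\bigr|\le2\epsilon\sqrt\theta\,\|Mv\|\|v\|+\epsilon^2\theta\|v\|^2 .
\end{equation}
Taking $v=Ra$ gives $\|YRa\|^2=a^T\Theta_+a\pm3\epsilon\,a^T\Theta a$. By Courant--Fischer,
\[
\lambda_{k-1}(Y^TY)\ge\tau+\theta/2,\qquad \lambda_k(Y^TY)\le\|EQ\|^2\le\tau+\epsilon^2\theta .
\]
Thus $\mathcal S$ is well defined and orthogonal to $\one$. Let $P$ be the projection onto it.

For a unit vector $v$ orthogonal to $\mathcal S$ and $\one$, put $x=\|Mv\|/(\epsilon\sqrt\theta)$. By \eqref{eq:quad} and the bound on $\lambda_k$, we have $x^2-2x\le2$. So $x<3$ and $\|R^Tv\|\le3\epsilon$. Hence $\|(I-P)R\|\le3\epsilon$. The spaces $\mathcal S$ and $\col R$ have equal dimension, so $\mathcal S=\col(R+Z)$ with $R^TZ=0$. Here $\|Z\|$ is the tangent of their largest principal angle and is at most $4\epsilon$. Also $\one^TZ=0$, so $QZ=Z$.

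Put $a=S^Tf$. Since $S^TR=I$, the vector $f-Ra$ is orthogonal to $\mathcal S$. Using $\Pi Y=YP$, we get
\[
\|\Pi Yf\|^2=\|YPRa\|^2=\|YRa\|^2-\|Y(I-P)Ra\|^2 .
\]
The last term is at most $9\epsilon^2(\theta+\tau)\|a\|^2\le9\epsilon^2a^T\Theta_+a$.
\end{proof}

Since $\mathcal S$ is invariant under $Y^TY$, there is a square matrix $A$ with $H(X^TX-\tau I)S=SA$. Note that $MS=U\Theta^{1/2}$ and $\|S\|\le2$. Multiplying by $R^T$ gives
\[
A=\Theta+\Theta^{1/2}U^TES+R^TE^TU\Theta^{1/2}+R^TTS .
\]
Therefore $\|\Theta^{-1/2}A\Theta^{-1/2}-I\|\le4\epsilon$, and
\begin{equation}\label{eq:A}
\|\Theta^{1/2}A^{-1}\Theta^{1/2}-I\|\le8\epsilon,\qquad \|A^{-1}\|\le2/\theta .
\end{equation}
Multiplying by $Q$ instead gives
\begin{equation}\label{eq:Z}
ZA=Q(E^TU\Theta^{1/2}+TS)=\Xi\,\Theta_+^{1/2}+QTZ .
\end{equation}

\begin{lemma}\label{lem:rows}
On $\mathcal G$, outside an event of probability $1/n$,
\[
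\|\Xi\|_{2,\infty}\le C\bar\rho,\qquad
\|TZ\|_{2,\infty}\le C\epsilon\sqrt{\theta+\tau}\,\bar\rho+C\epsilon^2\theta\|Z\|_{2,\infty}.
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $J=I-\mathbf u_i\mathbf u_i^T$, $T'=JTJ$, and $t=JT\mathbf u_i=JN\mathbf u_i=JE^Te_i$. Then $\|t\|\le\nu$. For $p\ge0$ define the subspaces
\[
\mathcal L=\col(JE^TU)+\col(T'R)+J\mathcal B,\qquad
\mathcal F_p=EJ(T')^p\mathcal L,\qquad \mathcal F=\col(U\Theta^{1/2}+EJR).
\]
They have dimension at most $3k$ and are functions of the noise vectors other than $e_i$. By conditioning on those vectors and using Minkowski's inequality, the variable
\[
\rho_i=\|P_{\mathcal F}e_i\|+\sum_{p\ge0}2^{-p}\|P_{\mathcal F_p}e_i\|
\]
has $L^q$ norm at most $3\rho$. This step does not use $\mathcal G$. By Markov's inequality, $\rho_i\le9\rho$ for all $i$ with probability at least $1-1/n$.

Since $QDR=0$, we have $\Xi=Q(E^TU\Theta^{1/2}+NR)\Theta_+^{-1/2}$. Before $Q$ is applied, row $i$ of this matrix is
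\[
e_i^T(U\Theta^{1/2}+EJR)\Theta_+^{-1/2}+N_{ii}R_i\Theta_+^{-1/2}.
\]
Its norm is at most $2\rho_i+\nu/\sqrt{(\theta+\tau)n_j}$. This proves the first bound.

By \eqref{eq:Z}, $ZA=E^TU\Theta^{1/2}+TS-B$ for some $B$ with columns in $\mathcal B$. Multiply by $J$ and split $S=JS+\mathbf u_iS_i$ to get
\[
JZA-T'JZ=F+tS_i,\qquad F=JE^TU\Theta^{1/2}+T'R-JB .
\]
The matrix $F$ depends on $e_i$, but its columns lie in $\mathcal L$. The first identity and \eqref{eq:A} show that $\|FA^{-1}\|\le4\epsilon+8\epsilon^3+4\epsilon^2\le C\epsilon$. As $\|T'\|\|A^{-1}\|\le1/2$, iterating that identity gives
\[
JZ=\sum_{p\ge0}(T')^p(F+tS_i)A^{-p-1}.
\]
The matrix $EJ(T')^pFA^{-p-1}$ has columns in $\mathcal F_p$ and norm at most $C\epsilon2^{-p}\sqrt{\theta+\tau}$. Since $t^T=e_i^TEJ$, it follows that
\[
\|t^TJZ\|\le C\epsilon\sqrt{\theta+\tau}\,\rho_i+\frac{4\nu^2}\theta\|S_i\| .
\]
Now $(TZ)_i=T_{ii}Z_i+t^TJZ$. The second bound follows from $\|S_i\|\le n_j^{-1/2}+\|Z_i\|$ and $\nu\le\epsilon^2\theta$.
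\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

Set $\tilde y_i^T=S_i\Theta_+^{1/2}=p_j^T+Z_i\Theta_+^{1/2}$. Lemma~\ref{lem:graph} with $f=\mathbf u_i-\mathbf u_{i'}$ gives the first claim, and Lemma~\ref{lem:rows} gives the third. By \eqref{eq:Z},
\[
Z\Theta_+^{1/2}=\Xi\,\Theta_+^{1/2}A^{-1}\Theta_+^{1/2}+QTZ\,A^{-1}\Theta_+^{1/2}.
\]
By \eqref{eq:A}, $\|\Theta_+^{1/2}A^{-1}\Theta_+^{1/2}-K\|\le8\epsilon\kappa$ and $\|A^{-1}\Theta_+^{1/2}\|\le2\sqrt{\kappa/\theta}$. Put $\zeta=\|Z\Theta_+^{1/2}\|_{2,\infty}$. Since $\theta+\tau=\kappa\theta$, we have $\|Z\|_{2,\infty}\le\zeta/\sqrt{\kappa\theta}$. Lemma~\ref{lem:rows} now yields
\[
\|Z\Theta_+^{1/2}-\Xi K\|_{2,\infty}\le C\epsilon\kappa\bar\rho+C\epsilon^2\zeta .
\]
As $\|\Xi K\|_{2,\infty}\le C\kappa\bar\rho$ and $\epsilon$ is small, this forces $\zeta\le C\kappa\bar\rho$. Substituting back proves the second claim. \qed

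\section{Regular instances and spatially unique centers}\label{sec:regular}

\subsection{Concentration and pre PCA distances}

We use the following standard estimates \cite{Ver,Led}. The symbols $\psi_2$ and $\psi_1$ refer to the sub-Gaussian and sub-exponential norms.

\begin{fact}\label{fact}
Let $t\ge1$.
\begin{enumerate}
\item If $v$ has independent centered coordinates of $\psi_2$ norm at most $s$, and $F$ is a fixed matrix of rank $r$, then $\|Fv\|\le Cs\|F\|\sqrt{r+t}$ with probability $1-2e^{-t}$.
\item (Bernstein.) A sum of $d$ independent variables of $\psi_1$ norm at most $s$ is within $Cs(\sqrt{dt}+t)$ of its mean with probability $1-2e^{-t}$.
\item (Talagrand's and Gaussian concentration.) Let $v$ have independent coordinates, each bounded by $s$ or Gaussian with variance at most $s^2$. If $f\ge0$ is convex and $1$-Lipschitz, then $f(v)$ is within $Cs\sqrt t$ of both $\E f(v)$ and $(\E f(v)^2)^{1/2}$ with probability $1-Ce^{-t}$.
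\end{enumerate}
\end{fact}

For regular instances we scale so that $\sigma=1$. By part 3, with probability $1-O(1/n)$ all pairs satisfy
\begin{equation}\label{eq:pre}
\|x_i-x_{i'}\|=\pre_{jj'}\pm C\sqrt L=\bigl(1\pm C\sqrt{L/d}\bigr)\pre_{jj'} .
\end{equation}

Let $0\preceq\Sigma\preceq I$ be diagonal. Apply part 2 to $\|\Sigma^{1/2}Ev\|^2$, and part 1 to $U^TEv$, for $v$ in a $1/4$-net of the unit sphere of size $9^n$. With probability $1-Ce^{-n}$,
\begin{equation}\label{eq:gram}
\|E^T\Sigma E-\E[E^T\Sigma E]\|\le\nu,\qquad \|U^TE\|^2\le\nu,\qquad\text{where }\nu=C(n+\sqrt{nd}).
\end{equation}
Part 1 also gives $\rho\le C\sqrt{k+L}$. If $\theta\ge\nu$, then $\theta+\tau\ge c(n+d)$, so $\bar\rho\le\rho+C\sqrt k$. Theorem~\ref{thm:generic} therefore applies with
\begin{equation}\label{eq:omega}
\kappa\bar\rho\le C\omega .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

Theorem~\ref{thm:generic} and \eqref{eq:omega} give $\|\Pi(x_i-x_{i'})\|=(1\pm C\epsilon)(\post_{jj'}\pm C\omega)$. Together with \eqref{eq:pre}, this proves both bounds.

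By \eqref{eq:post} and $k+L=\mu k\le\mu n$, for $j\ne j'$ we have
\begin{equation}\label{eq:ratios}
\frac{\omega^2}{\post_{jj'}^2}\le C\Bigl(\frac{\mu n}\theta+\frac{\mu nd}{\theta^2}\Bigr),\qquad
\frac\omega{\sqrt d}\le\sqrt{\frac{k+L}d}+\frac{\sqrt{d(k+L)}}\theta ,
\end{equation}
and both right sides are as small as we wish when $C'$ is large. Since $\pre_{jj'}\le\sqrt{2d}+\post_{jj'}$, inter-community ratios are then at most $4(1+\sqrt{2d}/\post_{jj'})$. This is at most a quarter of the intra-community bound $c\sqrt d/\omega$.

Finally, $\theta$ is the minimum of $\|\sum_ja_jc_j\|^2$ subject to $\sum_ja_j=0$ and $\sum_ja_j^2/n_j=1$. This expression is translation invariant. Spatial uniqueness bounds it below by $\gamma^2\max_ja_j^2\ge\gamma^2\min_jn_j/k$. \qed

\begin{remark}\label{rem:sparse}
For independent coordinates bounded by any $\alpha$, Fact~\ref{fact}(3) gives $\rho\le C(\sigma\sqrt k+\alpha\sqrt L)$. The proof of \eqref{eq:old} in \cite{MDZ} works with $n=\Omega(d)$, $\min_jn_j=\Omega(n/k)$, $\|E\|=O(\sigma\sqrt n)$ and $\gamma\gtrsim\sigma k$. Take the last constant large and $\nu=O(\sigma^2n)$. Then $\epsilon$ is small, $\kappa\le2$, and $\bar\rho=O(\sigma\sqrt k+\alpha\sqrt L)$. So Theorem~\ref{thm:generic} removes the last term of \eqref{eq:old} without regularity.
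\end{remark}

\section{The equivalent model and proof of the main theorem}\label{sec:equiv}

Throughout this section the instance is regular, $\sigma=1$, and \eqref{eq:regime} holds. In particular $\epsilon\to0$.

\subsection{Making the points independent}

The vectors $\xi_i$ are dependent, because $\hat U$ contains the noise averages of all the communities. A Gaussian sample mean is independent of the residuals. The following lemma is a substitute for that fact for bounded laws.

\begin{lemma}\label{lem:decouple}
Let $u_1,\dots,u_m$ be i.i.d.\ and centered, with variance $s^2\le1$, and either bounded by $1/b$ or Gaussian. Put $\zeta=m^{-1/2}\sum_iu_i$. One can construct a copy $u'$ of $u$ and a variable $\zeta'\sim N(0,s^2)$ \emph{independent of $u'$} such that
\[
\max_i\|u_i-u_i'\|_{\psi_2}\to0,\qquad \E(\zeta-\zeta')^2\to0
\]
as $m\to\infty$, uniformly over the law. In the Gaussian case $\zeta'=\zeta$.
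\end{lemma}

\begin{proof}
In the Gaussian case take $u_i'=u_i+m^{-1/2}(\zeta''-\zeta)$, where $\zeta''$ is an independent copy of $\zeta$.

In the bounded case, let $g\sim N(0,1)$ be coupled with $\zeta$ by quantiles, using independent randomness at atoms. Then $\E(\zeta-sg)^2\to0$ uniformly. Indeed, along any sequence of laws for which $s$ converges, this follows from Lindeberg's theorem and the convergence of second moments.

Divide $\R$ into $m$ intervals of equal Gaussian measure, and let $\mathcal I$ be the one containing $g$. Given $\mathcal I$, the law of $u$ is exchangeable and has density at most $m$ with respect to its original product law.

Marton's inequality \cite{Mar} states that a law with relative entropy $\mathsf H$ with respect to a product measure on $m$ coordinates can be coupled with that measure at expected Hamming distance at most $\sqrt{m\mathsf H/2}$. Apply it given $\mathcal I$, with $\mathsf H\le\log m$, and average the coupling over permutations. We obtain $u'$ that has the original product law given $\mathcal I$, and
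\[
\Pr(u_i\ne u_i')\le\sqrt{(\log m)/(2m)}\qquad\text{for every }i.
\]
Since $|u_i-u_i'|\le2/b$, its $\psi_2$ norm tends to zero.

Finally, draw $g'$ from the standard normal law conditioned on $\mathcal I$, independently of everything else given $\mathcal I$. Then $g'$ is standard normal and independent of $u'$. Also $g-g'\to0$ in probability, and hence in $L^2$. Take $\zeta'=sg'$.
\end{proof}

By Definition~\ref{def:eq}, $\Gamma_j\preceq\tau K\Theta^{-1}\preceq\kappa^2I$. So we can write
\begin{equation}\label{eq:linear}
y_i-p_j=F^{(j)}v_i,\qquad \|F^{(j)}\|\le2\kappa,
\end{equation}
where $F^{(j)}$ is deterministic and $v_i$ has independent centered coordinates. Each coordinate is bounded by $1/b$ or Gaussian with variance at most $1$.

\begin{lemma}\label{lem:couple}
The data can be coupled with the equivalent model so that $\max_i\|p_j+K\xi_i-y_i\|=o(\omega)$ with probability $1-o(1)$.
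\end{lemma}

\begin{proof}
Let $O\in\R^{n\times k}$ have columns $n_m^{-1/2}\one_{V_m}$, so that $R=OO^TR$. Put $\Psi=EO$ and $\Phi=K\Theta_+^{-1/2}R^TO$. Column $m$ of $\Phi$ is $\sqrt{n_m}\,\Theta^{-1}p_m$, and
\begin{equation}\label{eq:split}
K\hat U^Te_i=K^{1/2}U^Te_i+\Phi\Psi^Te_i,\qquad \|\Phi\|\le\kappa/\sqrt{\theta+\tau}.
\end{equation}
Apply Lemma~\ref{lem:decouple} to $(E_{\ell i})_{i\in V_m}$, independently for each coordinate $\ell$ and community $m$. Note that $\min_mn_m\to\infty$. We obtain a copy $E'$ of $E$, and a matrix $\Psi'$ independent of $E'$ whose columns are independent with laws $N(0,\Sigma_m)$. The estimates below hold for all $i$ simultaneously with probability $1-o(1)$.

\emph{Step 1: passing to $E'$ and $\Psi'$.}
Fact~\ref{fact}(1) gives $\|U^T(e_i-e_i')\|=o(\sqrt{k+L})$. For a unit vector $a\in\R^k$,
\[
\langle a,\Psi^Te_i-\Psi'^Te_i'\rangle=\sum_{\ell=1}^d\Bigl[\langle a,\Psi_\ell-\Psi'_\ell\rangle E_{\ell i}+\langle a,\Psi'_\ell\rangle(E_{\ell i}-E'_{\ell i})\Bigr].
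\]
The summands are independent, and we claim that their $\psi_1$ norms are uniformly $o(1)$. The second product has factors with $\psi_2$ norms $O(1)$ and $o(1)$. The first product vanishes in the Gaussian case. In the bounded case it has $\psi_2$ norm $O(1)$ and $L^2$ norm $o(1)$, because $\Psi_\ell-\Psi'_\ell$ has independent centered entries. Its $L^p$ norm is thus $O(\sqrt p)$ for all $p$ and, by interpolation, $o(1)$ for each fixed $p$. This proves the claim.

The mean of $\Psi^Te_i-\Psi'^Te_i'$ is $\mathbf m_j=\E[\Psi^Te_i]$, which depends only on $j$. Bernstein's inequality over a $1/2$-net of $5^k$ vectors $a$ gives
\[
\|\Psi^Te_i-\Psi'^Te_i'-\mathbf m_j\|=o\bigl(\sqrt{d(k+L)}+k+L\bigr)=o\bigl(\sqrt{(\theta+\tau)(k+L)}\bigr).
\]

\emph{Step 2: removing the remaining correlations.}
Given $E'$, the columns of $E'^T\Psi'$ are independent Gaussian vectors with covariances $A_m=E'^T\Sigma_mE'$. After enlarging the probability space, we may write them as $A_m^{1/2}\chi_m$. Here $\chi_1,\dots,\chi_k\sim N(0,I_n)$ are independent of each other and of $E'$.

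The matrix $D_m=\E A_m$ is diagonal, with $i$-th entry $\tr(\Sigma_j\Sigma_m)$. By \eqref{eq:gram} and the square root inequality for positive semidefinite matrices,
\[
\|A_m^{1/2}-D_m^{1/2}\|\le\|A_m-D_m\|^{1/2}\le\sqrt\nu\qquad\text{for all }m.
\]
Let $w_i\in\R^k$ have coordinates $(D_m^{1/2}\chi_m)_i$. Given $E'$, the vector $\Psi'^Te_i'-w_i$ has independent centered Gaussian coordinates of variance at most $\nu=o(\theta)$. So its norm is $o(\sqrt{\theta(k+L)})$.

\emph{Step 3: the equivalent points.}
The vectors $\Phi w_i\sim N(0,\Gamma_j)$ are independent of each other and of $E'$. Hence the points
\[
y_i=p_j+K^{1/2}U^Te_i'+\Phi w_i
\]
have exactly the joint law in Definition~\ref{def:eq}. By \eqref{eq:split} and the first two steps,
\[
K\hat U^Te_i=y_i-p_j+\Phi\mathbf m_j+o(\omega).
\]
Subtract the average over $V_j$. This cancels $\Phi\mathbf m_j$ and turns the left side into $K\xi_i$. By \eqref{eq:linear} and Fact~\ref{fact}(1), the average of $y_i-p_j$ has norm at most $C\omega/\sqrt{n_j}=o(\omega)$.
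\end{proof}

\subsection{The shape of a community}

\begin{lemma}\label{lem:shape}
Let $k=o(L)$. With probability $1-o(1)$, for every $j$, the Hausdorff distance between $\{y_i:i\in V_j\}$ and $\cC_j$ is $o(\omega)$.
\end{lemma}

\begin{proof}
Let $W=(y_i-p_j)/\kappa$ and $\Lambda(t)=\log\E e^{\langle t,W\rangle}\ge0$. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Then $\cC_j=p_j+\kappa\cC$, where $\cC=\{\Lambda^*\le L\}$.

Exponential tilting keeps the coordinates in \eqref{eq:linear} independent and their variances bounded. Hence $\nabla^2\Lambda\preceq CI$ everywhere, and $\Lambda^*(w)\ge c\|w\|^2$. For any $k$, the set $\cC$ is therefore compact and convex, contains $0$, and has radius at most $C\sqrt L$. Since $\Lambda^*(0)=0<L$, Lagrange duality gives its support function:
\begin{equation}\label{eq:support}
\varphi(u)=\max_{w\in\cC}\langle u,w\rangle=\inf_{s>0}\frac{L+\Lambda(su)}s .
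\end{equation}
Fix $\beta\in(0,1)$. Both nets used below have size at most $(C/\beta)^k=n^{o(1)}$.

\emph{Every sample point is near $\cC$.}
For a unit vector $u$, choose $s$ within $\beta\sqrt L$ of the infimum in \eqref{eq:support}. Since $\Lambda\ge0$ and $\varphi(u)\le C\sqrt L$, we have $s\ge c\sqrt L$. Chernoff's bound gives
\[
\Pr\bigl(\langle u,W\rangle\ge\varphi(u)+2\beta\sqrt L\bigr)\le e^{-L-s\beta\sqrt L}\le n^{-1-c\beta}.
\]
Take a union bound over the sample and a $\beta$-net of directions. By Fact~\ref{fact}(1), all sample points also have norm at most $C\sqrt L$. So each of them satisfies
\[
\dist(W,\cC)=\max_{\|u\|=1}\bigl(\langle u,W\rangle-\varphi(u)\bigr)_+\le C\beta\sqrt L .
\]

\emph{Every point of $\cC$ is near the sample.}
Let $w\in\cC$ and $w'=(1-\beta)w$, so that $\Lambda^*(w')\le(1-\beta)L$. Let $t$ maximize
\[
\langle t,w'\rangle-\Lambda(t)-\beta^2\|t\|^2/2 .
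\]
The maximum is nonnegative, so $\|t\|\le\sqrt{2L}/\beta$. Under the law tilted by $t$, the vector $W$ has mean $\bar w=\nabla\Lambda(t)=w'-\beta^2t$ and covariance at most $CI$. By Chebyshev's inequality, the event
\[
\|W-\bar w\|\le C\sqrt k,\qquad \langle t,W-\bar w\rangle\le C\|t\|
\]
has tilted probability at least $1/2$. On this event $\|W-w\|\le C\beta\sqrt L$ for large $n$. Moreover, the logarithm of the tilting density satisfies
\[
\langle t,W\rangle-\Lambda(t)\le\Lambda^*(w')+C\|t\|\le(1-\beta+o(1))L .
\]
Hence $\Pr(\|W-w\|\le C\beta\sqrt L)\ge n^{-1+\beta-o(1)}$. There are $n_j=n^{1-o(1)}$ independent sample points, so all of them miss this ball with probability at most $\exp(-n^{\beta-o(1)})$. Take a union bound over a $\beta\sqrt L$-net of $\cC$.

The failure probabilities are polynomially small, so we can sum them over the $k=o(L)$ communities. Since $\beta$ was arbitrary, the lemma follows.
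\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:generic}, \eqref{eq:omega} and Lemma~\ref{lem:couple} give $\max_i\|\tilde y_i-y_i\|=o(\omega)$. With \eqref{eq:pre}, this proves part 1.

The quantity $\max_{i,i'\in V_j}\|y_i-y_{i'}\|$ is a convex $C\kappa$-Lipschitz function of the coordinates in \eqref{eq:linear}. Its mean is $\mathsf w_j=O(\omega)$. By Fact~\ref{fact}(3), it deviates from $\mathsf w_j$ by more than $\beta\omega$ with probability at most $Ce^{-c\beta^2(k+L)}$. The sum of these probabilities over $j$ tends to zero for each fixed $\beta$. This proves the formula in part 2.

For $k=o(L)$, Lemma~\ref{lem:shape} shows that the same maximum is $\diam\cC_j+o(\omega)$. For $L=o(k)$, Fact~\ref{fact}(3) shows that every pair in $V_j$ has $\|y_i-y_{i'}\|=\sqrt{2\tr\Cov(y_i)}\pm C\kappa\sqrt L$, and $\kappa\sqrt L=o(\omega)$.

For part 3, by passing to subsequences we may assume that $k=o(L)$ or $L=O(k)$. In the first case use part 1 and Lemma~\ref{lem:shape}. In the second case $\mu=O(1)$, so \eqref{eq:regime} and \eqref{eq:ratios} give $\omega=o(\post_{jj'})$. The points $y_i$ and the body $\cC_j$ lie within $O(\omega)$ of $p_j$. Hence both $\|y_i-y_{i'}\|$ and $\dist(\cC_j,\cC_{j'})$ equal $(1+o(1))\post_{jj'}$. \qed

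\subsection{Proof of Corollary~\ref{cor:round}}

Use the notation of Lemma~\ref{lem:shape} and fix $\beta$. We claim that
\[
\Lambda(t)=\frac{\|Kt\|^2}{2\kappa^2}+o(\|t\|^2)\qquad\text{uniformly for }\|t\|\le\sqrt L/\beta .
\]
For Gaussian noise this holds with no error. Otherwise, the coefficients of $e$ in $\langle t,W\rangle$ form the vector $a=UK^{1/2}t/\kappa$. It satisfies $\|a\|\le\|t\|$ and, by roundness, $\|a\|_\infty=o(1)$. Coordinate $\ell$ contributes $a_\ell^2/2+O(|a_\ell|^3)$ to $\Lambda(t)$, which proves the claim.

Since $\Lambda(su)/s$ is nondecreasing in $s$, restricting \eqref{eq:support} to $s\le\sqrt L/\beta$ changes the infimum by at most $\beta\sqrt L$. The same is true for the quadratic approximation. Hence $\varphi(u)=\sqrt{2L}\,\|Ku\|/\kappa+o(\sqrt L)$ uniformly over unit vectors, which is the Hausdorff statement. The ellipsoid has diameter $\kappa\sqrt{8L}$, so Theorem~\ref{thm:main} gives part 1.

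In part 2, $\Theta=(n\gamma^2/k)I$, so $K=\kappa I$ and $\SNR=2\gamma^2/\kappa$. Then $\theta^2/(\theta+d)=n\,\SNR/(2k)\gg n$, which gives \eqref{eq:regime}. Also $\gamma^2=O(L+\sqrt{kdL/n})=o(d)$, so all $\pre_{jj'}$ equal $(1+o(1))\sqrt{2d}$. The ellipsoids are balls of diameter $\kappa\sqrt{8L}$ whose centers are at distance $\kappa\sqrt{\SNR}$. Now divide the formulas in parts 2 and 3 of Theorem~\ref{thm:main}. \qed

\section{Proof of the clustering theorem}\label{sec:cluster}

We keep $\sigma=1$. Constants may now also depend on $k$, $\beta$ and, in the first part, the bound on $\|\Theta\|/\theta$.

\subsection{Recovery above the threshold}

Let $s_{jj'}=\|K^{-1/2}U^T(c_j-c_{j'})\|$. We have
\[
8L\le s_{jj'}^2\le\|\Theta K^{-1}\|\Bigl(\frac1{n_j}+\frac1{n_{j'}}\Bigr)\le\frac{C\theta^2}{n(\theta+d)},
\]
so \eqref{eq:regime} holds. By \eqref{eq:ratios}, $\omega=o(\sqrt d)$. All eigenvalues of $K$ are at least $c\kappa$. So the ellipsoids of Corollary~\ref{cor:round} are at distance at least
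\[
c\kappa\bigl(s_{jj'}-\sqrt{8L}\bigr)\ge c'\kappa s_{jj'}\ge c''\bigl(\omega+\|c_j-c_{j'}\|\bigr).
\]
By Theorem~\ref{thm:main}(3), all inter-community ratios are $O(\sqrt d/\omega)$.

By Lemma~\ref{lem:shape} and the convexity of $\cC_j$, any two points $y_i$ of one community are joined by a chain of such points with steps $o(\omega)$. By Theorem~\ref{thm:main}(1), the ratios along these chains exceed $\sqrt d/\omega$ by a factor tending to infinity. So every community becomes connected before any inter-community edge is reached. \qed

\subsection{Impossibility below the threshold}

For a labeling $z$, let $B_z$ have columns $U^Tc_{z(i)}$, so that $B_zB_z^T=\Theta$. Given $z$, the rows of $X$ are i.i.d.\ $N(0,\Omega_z/d)$, where $\Omega_z=dI+B_z^TB_z$. Put $F=(dI+\Theta)^{-1}$. By the Woodbury identity, the log-likelihood is $\frac12\|XB_z^TF^{1/2}\|_{\mathrm F}^2$ plus a term that does not depend on $z$.

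Condition on the true labeling and drop the subscript. Choose $j,j'$ attaining $\SNR=s^2$, and put
\[
\delta=U^T(c_j-c_{j'}),\qquad f=\frac{\one_{V_j}}{n_j}-\frac{\one_{V_{j'}}}{n_{j'}},\qquad g=B^TF\delta,\qquad \lambda=\delta^TF\delta .
\]
Exchanging the labels of $i\in V_j$ and $i'\in V_{j'}$ subtracts $(x_i-x_{i'})\delta^T$ from $XB^T$. It therefore changes the log-likelihood by
\begin{equation}\label{eq:gain}
-\langle x_i-x_{i'},Xg\rangle+\tfrac\lambda2\|x_i-x_{i'}\|^2 .
\end{equation}

From $Bf=\delta$ and $\Omega g=B^T\delta$ we get
\[
g^T\Omega g=s^2,\qquad f^T\Omega g=\|\delta\|^2=s^2+d\lambda,\qquad 0\le\lambda=f^Tg\le s\|f\|/\sqrt d .
\]
Since $\|f\|^2=O(1/n)$, it follows that $f^T\Omega f=\|\delta\|^2+d\|f\|^2\le(s+\sqrt d\|f\|)^2=o(d)$. The variance of $\langle Xf,Xg\rangle$ is at most $2s^2f^T\Omega f/d=o(s^2)$. Chebyshev's inequality and chi-square concentration give, with probability $1-o(1)$,
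\[
\langle Xf,Xg\rangle=s^2+d\lambda+o(s),\qquad \|Xg\|=(1+o(1))s,\qquad \min_{i\ne i'}\|x_i-x_{i'}\|^2\ge2d-C\sqrt{dL}.
\]
Note also that $\lambda\sqrt{dL}=o(s)$.

Write $x_i-x_{i'}=Xf+(e_i-\bar e_j)-(e_{i'}-\bar e_{j'})$ and put $\chi=QE^TXg/\|Xg\|$. Then \eqref{eq:gain} is at least
\[
s\bigl[(1+o(1))(\chi_{i'}-\chi_i)-s-o(1)\bigr].
\]
Since $Qg=0$, the Gaussian matrix $EQ$ is independent of $Xg$. So $\chi$ is distributed as a standard Gaussian vector minus its community averages. The number of pairs with $\chi_{i'}-\chi_i\ge\sqrt{(8-\beta/2)L}$ therefore tends to infinity in probability. As $s^2\le(8-\beta)L$, each such pair gives a labeling more likely than the true one.

Let $\pi$ be the posterior law of the labeling and let $z^*$ be the truth. We have shown that $\E\pi(z^*)\to0$. Hence $\E\max_z\pi(z)^2\le\E\sum_z\pi(z)^2=\E\pi(z^*)\to0$. A partition corresponds to at most $k!$ labelings, so any algorithm succeeds with probability at most $k!\,\E\max_z\pi(z)=o(1)$. \qed

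\section{Future directions}

We have computed the compression ratio for $k-1$ components and noise that is Gaussian or bounded on the scale $\sigma$. Two questions remain.

i) For sparse noise, Theorem~\ref{thm:generic} still gives bounds, but our coupling is not precise enough to give constants. What is the equivalent model there?

ii) Extra principal components add coordinates that carry only noise. Does compression linkage keep its threshold when a bounded number of them are included?

\end{document}
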